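\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Dom}{Dom}

\begin{document}

\title[Minimal time function and time optimal feedback]
{Semiconcavity of the minimal time function and time optimal feedback
for heat equations with scalar multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

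\begin{abstract}
This paper studies the least expected time in which the stochastic heat
equation $dy=(\Delta y+\chi_Gu)\,dt+ay\,dW$, with a constant $a\neq0$, can be
driven exactly to zero by controls confined to a ball of $L^2$. We prove that
this minimal time is a locally Lipschitz and semiconcave function of the
nonzero initial state, with a power modulus of semiconcavity, and that it is
Fr\'echet differentiable along every optimal trajectory between the two
endpoints. Optimal controls exist in the weak formulation. They satisfy a
normal maximum principle and are characterized by a gradient feedback law.
The regularity and the maximum principle also hold for every controllable
linear system in $\R^n$ whose eigenvalues have real part less than $a^2/2$.
Without noise the regularity already fails for the double integrator.
\end{abstract}

\maketitle

\section{Introduction}

Time optimal control asks how quickly a system can be brought to a target by
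controls of limited size. The subject began with linear ordinary differential
equations \cite{BGG} and was later developed for evolution equations (see
\cite{Fat,WWXZ}). For the internally controlled heat equation, the bang-bang
property was proved in \cite{Wang08}, and the equivalence of time optimal and
norm optimal controls in \cite{WZ}. To go on to a feedback law, one needs the
gradient of the minimal time function. In \cite{CS95}, the authors proved that
this function is semiconcave under Petrov's controllability condition, for
targets with an interior sphere property. The resulting optimal synthesis was
studied in \cite{CFS}. In \cite{ACS}, the authors treated parabolic equations
whose control acts on the whole state space and whose target is a ball. When
the target is the origin and the control does not act in all directions,
Petrov's condition fails. The estimates of \cite{Carja,GL} then bound the
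modulus of continuity in terms of the cost of fast controls, which gives a
H\"older modulus in finite dimensions and a logarithmic one for the heat
equation. The loss of regularity is not confined to the target. In \cite{CNN},
the authors showed that for a controllable single-input linear system in
$\R^n$, $n\geq2$, the minimal time function fails to be Lipschitz on a set of
positive $(n-1)$-dimensional measure. This set consists of abnormal optimal
trajectories, those for which the multiplier of the cost vanishes.

For the stochastic heat equation with a noise coefficient independent of the
space variable, null controllability by one localized control was proved in
\cite{Lu}, and observability from measurable sets in \cite{YZ}. For smooth
space-dependent coefficients null controllability can fail \cite{HL}. In
\cite{LYZ}, which is the starting point of this paper, Liu, Yang and Zhong
studied the equivalence of time and norm optimal controls and the bang-bang
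property for this equation, with a deterministic terminal time and a mean
square bound on the control. In \cite{YWang}, the author proved such an
equivalence for exactly controllable stochastic differential equations. The
introduction of \cite{LYZ} recalls that in the deterministic theory the
equivalence leads to the maximum principle and to the regularity of the Bellman
function. These two questions are our subject in the stochastic case. Bellman
functions of exit time problems are known to be regular for nondegenerate
diffusions \cite{Krylov}, and for the exit from a half-space of a Hilbert space
under a smoothing additive noise \cite{CCGP}. Those results do not apply here:
our target is a point, and the noise is one-dimensional and vanishes at the
target.

We impose the bound on the control almost surely and minimize the expected time
of arrival at zero. We show that a noise $ay\,dW$ with a constant $a\neq0$,
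however small, removes the singularities described above. Away from the origin
the minimal time function is locally Lipschitz and semiconcave, and it is
differentiable along optimal trajectories after the initial time. Every optimal
control satisfies a normal maximum principle. For the heat equation the optimal
controls are exactly those which obey a gradient feedback law. We work with a
class of analytic semigroups which contains the heat equation and the
controllable finite dimensional systems that are not too unstable. To our
knowledge the results are new even for the double integrator. Optimal controls
are obtained in the weak formulation, and we do not prove that they are unique.

The noise moves the state only along its ray, so the uncontrolled equation has
no smoothing effect across rays. The regularity comes from the interaction of
the noise with the constraint. Rescaling the state is the same as rescaling the
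bound on the control. By Girsanov's theorem, a control may therefore exceed its
bound at the price of a change of probability. To estimate a second difference
we need two perturbations of an optimal control whose prices cancel to first
order. A change of probability can only pay for an excess that is absolutely
continuous in time, whereas an optimal control is at first merely measurable.
We overcome this by mixing the control with a small proportion of its own
running average. A second argument, which compares the drifts of one scalar
semimartingale, shows that the adjoint process is unique and gives the
differentiability. Compensating a perturbation by a shift of the Brownian
motion is an idea of Bismut \cite{Bismut}. Its combination with null controls
is known from gradient estimates for degenerate diffusions, see e.g.\
\cite{GW}, where the null control enters through the noise itself. We also use
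standard facts on semiconcave functions \cite{CS04} and the classical relation
between adjoint processes and superdifferentials \cite[Chapter 5]{YongZhou}.

The following notation is used below. We put $\R^+=(0,\infty)$. The spaces $H$
and $U$ are real separable Hilbert spaces, and $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ stand for the inner product and norm of either. Domains of operators
carry the graph norm. Filtrations $\F=\{\cF_t\}_{t\geq0}$ satisfy the usual
conditions, $W$ is a real $\F$-Brownian motion, and $\|\cdot\|_2$ is the norm
of $L^2(\Omega)$. The letter $C$ denotes constants that may change from line to
line.

Section 2 formulates the problems and states the three main theorems. Section 3
contains the existence of optimal controls, dynamic programming and the change
of probability. Section 4 establishes the regularity of the minimal time
function, and Section 5 completes the proofs.

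\section{Problem formulation and main results}

Let $D\subset\R^l$ be a bounded connected open set with smooth boundary, let
$G\subset D$ be open and nonempty, and let $a\neq0$ be a real constant. Our
principal example is
\begin{equation}\label{heat}
\left\{
\begin{array}{ll}
dy=\Delta y\,dt+\chi_Gu\,dt+ay\,dW(t) &\text{in } D\times\R^+,\\[1mm]
y=0 &\text{on } \partial D\times\R^+,\\[1mm]
y(0)=y_0\in L^2(D).
\end{array}
\right.
\end{equation}
We treat it as a special case of
\begin{equation}\label{model}
dy=(Ay+Bu)\,dt+ay\,dW(t),\qquad y(0)=y_0\in H,
\end{equation}
where $B:U\to H$ is bounded and linear, and the following hypotheses hold.
\begin{itemize}
\item[(H1)] The operator $A$ has compact resolvent and generates an analytic
$C_0$-semigroup $S(\cdot)$ with $\|S(t)\|\leq Me^{\beta t}$, where
$0\leq\beta<a^2/2$.
\item[(H2)] There is $\kappa>0$ such that for all $h\in(0,1]$ and $z\in H$ some
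deterministic $w\in L^\infty(0,h;U)$ satisfies
\[
S(h)z+\int_0^hS(h-s)Bw(s)\,ds=0,\qquad \|w\|_\infty\leq e^{\kappa/h}\|z\|.
\]
\end{itemize}
For \eqref{heat} we take $H=U=L^2(D)$ and $B=\chi_G$. Then (H1) holds with
$\beta=0$, and (H2) is proved in \cite[Section 3]{FCZ}. The hypotheses also
hold if $H=\R^n$, the pair $(A,B)$ satisfies Kalman's rank condition, and all
eigenvalues of $A$ have real part less than $a^2/2$. In that case the cost in
(H2) is polynomial in $1/h$ \cite{Seidman}.

The mild solution of \eqref{model} is
\begin{equation}\label{formula}
\begin{gathered}
y(t;y_0,u)=\Gamma(t)\Big[S(t)y_0+\int_0^tS(t-s)Bu(s)\Gamma(s)^{-1}ds\Big],\\
\Gamma(t):=e^{aW(t)-a^2t/2}.
\end{gathered}
\end{equation}
Its time of arrival at zero is
$\tau(y_0,u):=\inf\{t\geq0: y(t;y_0,u)=0\}$. We use the weak formulation of
stochastic control \cite[Chapter 2]{YongZhou}.

\begin{definition}
For $N>0$, we write $u\in\cU_N$ if $u$ is a progressively measurable $U$-valued
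process on some filtered probability space carrying an $\F$-Brownian motion
$W$, and $\|u(t)\|\leq N$ almost everywhere on $\R^+\times\Omega$.
\end{definition}

If $y_0\neq0$, then $\tau(y_0,u)$ is an unbounded random variable for every
$u\in\cU_N$ (Lemma \ref{lem:bounds}), so no deterministic terminal time is
available. The time optimal control problem ${\bf(TP)}^N_{y_0}$ is
\begin{equation}\label{TP}
T(N,y_0):=\inf_{u\in\cU_N}\E\,\tau(y_0,u),
\end{equation}
and the norm optimal control problem ${\bf(NP)}^T_{y_0}$ is
\begin{equation}\label{NP}
N(T,y_0):=\inf\{N>0:\ \E\,\tau(y_0,u)\leq T\text{ for some }u\in\cU_N\}.
\end{equation}
A control is optimal for \eqref{TP} if it attains the infimum. It is optimal
for \eqref{NP} if it belongs to $\cU_{N(T,y_0)}$ and $\E\,\tau(y_0,u)\leq T$.
For fixed $N$ we call $V(x):=T(N,x)$ the \emph{minimal time function}. Set
\[
J:=(\beta+1-A)^{-1},\qquad \|x\|_{-1}:=\|Jx\|,\qquad
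\cO_r:=\{x:\ \|x\|<r,\ \|x\|_{-1}>1/r\}.
\]
The norm $\|\cdot\|_{-1}$ is weaker than $\|\cdot\|$. The sets $\cO_r$ are open
and increase to $H\setminus\{0\}$ as $r\to\infty$.

In the three theorems below we assume that $a\neq0$ and that (H1) and (H2) hold.

\begin{theorem}\label{th:reg}
Let $N>0$. The function $V$ is finite and continuous on $H$. It is unchanged if
only controls adapted to the natural filtration of $W$ are allowed. For every
$r>1$ and $\gamma\in(0,1/5)$ there is $C$ such that
\begin{align}
|V(x)-V(x')|&\leq C\|x-x'\|_{-1} &&\text{for } x,x'\in\cO_r,\label{lip}\\
V(x+z)+V(x-z)-2V(x)&\leq C\|z\|_{-1}^{1+\gamma}
&&\text{for } x,\,x\pm z\in\cO_r.\label{semi}
\end{align}
If $V$ is Fr\'echet differentiable at $x\neq0$, then
$\nabla V(x)\in\Dom(A^*)$, the function $s\mapsto V(sx)$ is twice
differentiable at $s=1$, and
\begin{equation}\label{HJB}
\frac{a^2}{2}\,\frac{d^2}{ds^2}V(sx)\Big|_{s=1}
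+\langle A^*\nabla V(x),x\rangle-N\|B^*\nabla V(x)\|+1=0 .
\end{equation}
\end{theorem}

\begin{theorem}\label{th:pmp}
Let $N>0$ and $y_0\neq0$. Problem ${\bf(TP)}^N_{y_0}$ has an optimal control in
$\cU_N$. For every optimal control $u$, with state $y$ and arrival time $\tau$,
the following hold.
\begin{itemize}
\item[$(a)$] Almost surely, $V$ is Fr\'echet differentiable at $y(t)$ for all
$t\in(0,\tau)$. On this interval $p(t):=\nabla V(y(t))$ is continuous in
$\Dom(A^*)$, and $\langle p(t),y(t)\rangle>0$.
\item[$(b)$] The process $\Gamma(t)p(t)+\int_0^t\Gamma(s)A^*p(s)\,ds$ is a local
martingale on $(0,\tau)$.
\item[$(c)$] Almost surely, for almost every $t\in(0,\tau)$,
\begin{equation}\label{min}
\langle B^*\nabla V(y(t)),u(t)\rangle=-N\|B^*\nabla V(y(t))\|.
\end{equation}
\item[$(d)$] Almost surely,
$\tau=T(N,y_0)+a\int_0^\tau\langle p(t),y(t)\rangle\,dW(t)$.
\end{itemize}
Conversely, $u\in\cU_N$ is optimal if almost surely, for almost every
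$t\in(0,\tau)$, the function $V$ is Fr\'echet differentiable at $y(t)$ and
\eqref{min} holds.

For the heat equation \eqref{heat}, $\chi_G\nabla V(x)\neq0$ at every point
$x\neq0$ of differentiability. Thus \eqref{min} is the feedback law
\begin{equation}\label{feedback}
u(t)=-N\,\frac{\chi_G\nabla V(y(t))}{\|\chi_G\nabla V(y(t))\|},
\end{equation}
and every optimal control has a version which is continuous and of norm $N$ on
$(0,\tau)$.
\end{theorem}

\begin{theorem}\label{th:equiv}
Let $y_0\neq0$. The map $N\mapsto T(N,y_0)$ is a decreasing $C^1$
diffeomorphism of $\R^+$ with locally Lipschitz derivative. Its inverse is
$T\mapsto N(T,y_0)$. If $T=T(N,y_0)$, then ${\bf(TP)}^N_{y_0}$ and
${\bf(NP)}^T_{y_0}$ have the same optimal controls.
\end{theorem}

\begin{remark}
Assertion $(b)$ means that there are stopping times $0<\tau_n<\tau$, increasing
to $\tau$, such that the process stopped at $\tau_n$ is a martingale indexed by
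$t>0$. If $\F$ is the natural filtration of $W$, this is the backward equation
$dp=-(A^*p+aq)\,dt+q\,dW$, which is the adjoint equation of \cite{LYZ}. The
maximum principle is normal: the multiplier of the cost is the constant $1$ in
\eqref{HJB}.
\end{remark}

\begin{remark}
All three theorems fail for $a=0$. Consider $\dot x_1=x_2$, $\dot x_2=u$,
$|u|\leq1$, which satisfies (H1) and (H2) for every $a\neq0$. For $x=(1/2,-1)$
its deterministic minimal time function satisfies
\[
V_0(sx)=s+\sqrt{2s(s-1)},\qquad s\geq1 .
\]
A singularity of the same kind occurs at every nonzero point of the optimal
trajectory from $x$. The Lipschitz estimate can also fail for $a=0$ and
$A=\Delta$. Let $e_1,e_2$ be normalized eigenfunctions with different
eigenvalues, and let $B$ be the orthogonal projection onto $(e_1-e_2)^\perp$.
The system splits into a fully controlled part and a controllable single-input
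planar system, to which \cite{CNN} applies. We do not know whether the noise is
needed for \eqref{lip} when $B=\chi_G$.
\end{remark}

\begin{remark}
In \cite{LYZ} the coefficient $a$ may be any bounded adapted process. Our proofs
require a nonzero constant. We do not claim that the exponent $1/5$ is sharp,
or that an optimal control can be found in the natural filtration of $W$.
\end{remark}

\section{Auxiliary conclusions}

By linearity $T(N,x)=T(1,x/N)$, so from now on we take $N=1$. Multiplying a
control by $s\in[0,1]$ shows that
\begin{equation}\label{mono}
V(sx)\leq V(x),\qquad 0\leq s\leq1 .
\end{equation}
By analyticity the operators $S(t)$ and $S(t)^*$ are injective, and for
$0<t\leq1$, $n\geq1$,
\begin{equation}\label{analytic}
\|A^nS(t)\|\leq\Big(\frac{Cn}{t}\Big)^n,\qquad
\|S(t)z\|\leq\frac Ct\|z\|_{-1},\qquad \|S(t)z-z\|_{-1}\leq Ct\|z\|.
\end{equation}
For $h\in(0,1]$ and $b>0$ put $\sigma_{h,b}:=h\wedge\inf\{t:|W(t)|\geq b\}$. The
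exponential martingale inequality gives
\begin{equation}\label{tail}
\bP(\sigma_{h,b}<t)\leq2e^{-b^2/(2t)},\qquad 0<t\leq h .
\end{equation}

\begin{lemma}\label{lem:short}
Given $r>1$ and $b>0$, there are $h_0\in(0,1]$, $r'>r$ and $C$ such that, for
$x\in\cO_r$, $u\in\cU_2$ and $t\leq\sigma_{h_0,b}$,
\[
\|y(t;x,u)-\Gamma(t)x\|_{-1}\leq Ct,\qquad y(t;x,u)\in\cO_{r'},\qquad
\Gamma(t)x\in\cO_{r'}.
\]
In particular $\sigma_{h_0,b}<\tau(x,u)$.
\end{lemma}

\begin{proof}
Up to time $\sigma_{1,b}$, the processes $\Gamma$ and $\Gamma^{-1}$ are bounded
by a constant depending only on $a$ and $b$. So \eqref{formula} and
\eqref{analytic} give the first estimate and a bound on $\|y(t)\|$. For small
$h_0$ the first estimate implies $\|y(t)\|_{-1}\geq\Gamma(t)/(2r)$.
\end{proof}

\begin{lemma}\label{lem:bounds}
$(a)$ There is a continuous nondecreasing function $\psi$, with $\psi(0)=0$ and
$\psi(s)\leq C\log(2+s)$, and there are controls $u^x\in\cU_1$, adapted to $W$
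and measurable in $x$, such that $\E\,\tau(x,u^x)\leq\psi(\|x\|)$.

$(b)$ Let $x\neq0$. Then $\bP(\tau(x,u)\leq t)<1$ for all $t>0$ and $u\in\cU_1$,
and $V(sx)\to\infty$ as $s\to\infty$.
\end{lemma}

\begin{proof}
$(a)$ For integers $k\geq4$ put $s_k=e^{-|a|-\kappa k}$. If $\|x\|\leq s_k$,
then (H2) gives a null control $w$ for $x$ on $(0,1/k)$ with
$\|w\|_\infty\leq e^{-|a|}$. We take the one of least $L^2$ norm, which is a
Borel function of $x$. By a \emph{$k$-attempt} we mean the use of $u=\Gamma w$
on $[0,\sigma_{1/k,1}]$. This control has norm at most $1$. By \eqref{formula}
and \eqref{tail}, the attempt ends at zero with probability at least
$1-2e^{-k/2}>1/2$. In any case it ends in a ball whose radius does not depend
on $k$ or $x$.

With zero control, $\|y(t)\|\leq M\|x\|e^{\beta t}\Gamma(t)$, and
$\beta t+\log\Gamma(t)$ is a Brownian motion with negative drift. Hence the
state enters the ball of radius $s_4$ in expected time at most
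$C\log(2+\|x\|)$. Alternate such waiting periods with $4$-attempts. The number
of attempts is dominated by a geometric variable, so the expected arrival time
is at most $C\log(2+\|x\|)$. If $0<\|x\|\leq s_4$, begin instead with a
$k$-attempt for the largest possible $k$. The expected arrival time is then at
most $1/k+Ce^{-k/2}$, which tends to zero with $\|x\|$.

$(b)$ By \eqref{formula}, the inequality $\tau(x,u)\leq t$ implies
\[
0<\min_{s\leq t}\|S(s)x\|\leq Me^{\beta t}\|B\|\int_0^t\Gamma(s)^{-1}ds .
\]
The integral is smaller than any given positive number with positive
probability. This proves the first claim. The integral is also finite, so
$\sup_u\bP(\tau(sx,u)\leq t)\to0$ as $s\to\infty$. This proves the second.
\end{proof}

\begin{lemma}\label{lem:cont}
The function $V$ is uniformly continuous on $H$ and bounded on bounded sets. It
equals the infimum of $\E\,\tau$ over the controls in $\cU_1$ adapted to $W$.
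\end{lemma}

\begin{proof}
The bound follows from Lemma \ref{lem:bounds}. Fix $\beta'\in(\beta,a^2/2)$ and
put $\Xi=\sup_te^{\beta't}\Gamma(t)$. Then $\log\Xi$ is exponentially
distributed. Let $u\in\cU_1$ be such that $\tau=\tau(x,u)$ is integrable. If we
apply $u$ from another point $x'$, the state at time $\tau$ is
$\Gamma(\tau)S(\tau)(x'-x)$. Continuing with the control of Lemma
\ref{lem:bounds}, we arrive at zero in expected time at most
\begin{equation}\label{finish}
\E\,\tau+\psi_1(\|x'-x\|),\qquad \psi_1(s):=\E\,\psi(Ms\,\Xi).
\end{equation}
Since $\psi_1(s)\to0$ as $s\to0$, the function $V$ is uniformly continuous.

Let $y=y(\cdot;x,u)$ and $\eps>0$. The process $\Gamma(n)/\Gamma(n-s)$,
$0\leq s\leq n$, has the law of $\Gamma$. So by \eqref{formula}, $\|y(n)\|$ is
at most the sum of two variables that are stochastically dominated by $C\Xi$.
Thus $\psi(\|y(n)\|)$ is bounded in $L^2(\Omega)$ uniformly in $n$. For a large
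integer $n$, the stopping time $\rho=\tau\wedge n$ therefore satisfies
\begin{equation}\label{discrete}
\E\big[\rho+\psi(\|y(\rho)\|)\big]<\E\,\tau+\eps .
\end{equation}
Approximate $u$ in $L^2((0,n)\times\Omega;U)$ by an adapted step process on a
fine grid, with finitely many values in the unit ball, and round $\rho$ up to
the grid. By dominated convergence we can keep \eqref{discrete}. On the grid the
state is a controlled Markov chain, with finitely many steps and actions, driven
by the independent increments of $W$. By backward induction, the left side of
\eqref{discrete} is minimized by a policy whose actions and stopping decisions
are Borel functions of the current time and state. That policy is adapted to
$W$. Followed by the control of Lemma \ref{lem:bounds}, it has expected arrival
time less than $\E\,\tau+\eps$.
\end{proof}

The next lemma follows the compactness method of \cite{ENJ}.

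\begin{lemma}\label{lem:dpp}
For every $x\in H$ there is an optimal control in $\cU_1$. If $u\in\cU_1$, if
$\rho\leq\sigma$ are bounded stopping times, and if $y$ solves the equation in
\eqref{model} on $[\rho,\sigma]$ from an $\cF_\rho$-measurable state, then
\begin{equation}\label{dpp}
V(y(\rho))\leq\E\big[\sigma-\rho+V(y(\sigma))\,\big|\,\cF_\rho\big].
\end{equation}
Equality holds if $u$ is optimal for $x$, $y=y(\cdot;x,u)$ and
$\sigma\leq\tau(x,u)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the unit ball of $L^\infty(\R^+;U)$ with the weak-star
topology, a compact metrizable space. A law on $C([0,\infty))\times\mathcal K$
is the law of $(W,u)$ for some $u\in\cU_1$ exactly when $W$ is a Brownian motion
whose increments after each time $t$ are independent of
$(W,\int_0^\cdot u\,ds)|_{[0,t]}$. This property is preserved by weak limits.

Take a minimizing sequence. The laws of the triples $(W,u,\tau)$ are tight,
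because the expectations of $\tau$ are bounded. By \eqref{formula}, the map
$(W,u,t)\mapsto\langle y(t;x,u),e\rangle$ is continuous for each $e\in H$. So
the set $\{(W,u,t):y(t;x,u)=0\}$ is closed and carries every limit law. Under
such a law the arrival time is at most the third coordinate, whose expectation
is at most $V(x)$. This proves existence.

Conditionally on $\cF_\rho$, the pair
$(W(\rho+\cdot)-W(\rho),u(\rho+\cdot))$ again has the independence property
above. Hence, for every control,
\begin{equation}\label{remaining}
V(y(\rho))\leq\E\big[\inf\{t\geq0:y(\rho+t)=0\}\,\big|\,\cF_\rho\big].
\end{equation}
Let $\{x_j\}$ be dense in $H$, and choose $\eps$-optimal controls for the $x_j$
that are adapted to $W$. At time $\sigma$ take the first $j$ with
$\|y(\sigma)-x_j\|<\eps$. Run the corresponding control with the shifted
Brownian motion, and finish as in \eqref{finish}. Given $\cF_\sigma$, this takes
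expected time at most $V(y(\sigma))+\eps+2\psi_1(\eps)$. Now \eqref{remaining}
gives \eqref{dpp} as $\eps\to0$. In the optimal case, \eqref{dpp} and
\eqref{remaining} at time $\sigma$ give
\[
V(x)\leq\E[\rho+V(y(\rho))]\leq\E[\sigma+V(y(\sigma))]\leq\E\,\tau=V(x),
\]
which forces equality in \eqref{dpp}.
\end{proof}

The last lemma of this section gives the price of exceeding the constraint.

\begin{lemma}\label{lem:girsanov}
Let $\sigma\leq1$ be a stopping time. Let $\theta$ be a real adapted process on
$[0,\sigma]$ with Lipschitz paths, $\theta(0)=0$ and $|\dot\theta|\leq k$ for a
constant $k\leq1$. Put
\[
Z_\theta=\exp\Big(\frac1a\int_0^\sigma\dot\theta\,dW
-\frac1{2a^2}\int_0^\sigma\dot\theta^2dt\Big).
\]
If $u$ is progressively measurable and $\|u(t)\|\leq e^{\theta(t)}$ on
$[0,\sigma]$, then
\begin{equation}\label{price}
V(x)\leq\E\Big[Z_\theta\Big(\sigma+
V\big(e^{-\theta(\sigma)}y(\sigma;x,u)\big)\Big)\Big].
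\end{equation}
Moreover $\|Z_\theta-1\|_2\leq Ck$, and for two such processes $\theta^\pm$,
\begin{equation}\label{cancel}
\|Z_{\theta^+}+Z_{\theta^-}-2\|_2\leq
C\big(k^2+\|\dot\theta^++\dot\theta^-\|_\infty\big).
\end{equation}
\end{lemma}

\begin{proof}
Under the probability $Z_\theta\bP$, the process
$\widehat W=W-\theta(\cdot\wedge\sigma)/a$ is a Brownian motion. On $[0,\sigma]$
its exponential is $\widehat\Gamma=e^{-\theta}\Gamma$. The control
$\widehat u=e^{-\theta}u$, extended by zero after $\sigma$, belongs to $\cU_1$,
and $\widehat u/\widehat\Gamma=u/\Gamma$. By \eqref{formula}, the state driven
by $\widehat W$ and $\widehat u$ is $e^{-\theta}y(\cdot;x,u)$. So \eqref{price}
is \eqref{dpp} for this system.

Let $Z(t)$ be the density process. Since $\E Z(t)^2\leq e^{k^2/a^2}$, we have
$\|Z(t)-1\|_2\leq Ck$. Finally,
\[
Z_{\theta^+}+Z_{\theta^-}-2=\frac1a\int_0^\sigma
\big[(Z^+-1)\dot\theta^++(Z^--1)\dot\theta^-
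+\dot\theta^++\dot\theta^-\big]dW,
\]
and It\^o's isometry gives \eqref{cancel}.
\end{proof}

\section{The properties of the minimal time function}

\subsection{First and second differences}

The two estimates of this subsection use the same construction. Fix $r>1$ and
$\eta\in(0,1/2)$. For $z\in H$ with $\eps:=\|z\|_{-1}\in(0,1)$, set
\[
h=\frac{3\kappa}{\eta\log(1/\eps)},\qquad b=\sqrt{\frac{24\kappa}{\eta}},\qquad
m=\eps^{1-2\eta},\qquad \ell(t)=\min\Big\{\frac{3t}h,1\Big\}.
\]
The number $b$ does not depend on $\eps$. Constants may depend on $r$ and
$\eta$. Since $V$ is bounded on $\cO_r$, we only need to consider $\eps$ below a
threshold depending on $r$ and $\eta$. In particular we assume that $h\leq h_0$,
with $h_0$ from Lemma \ref{lem:short}. We write $\sigma=\sigma_{h,b}$. By
\eqref{tail},
\begin{equation}\label{bad}
\bP(\sigma<h)\leq2\eps^4 .
\end{equation}
Apply (H2) to $S(h/3)z$ on an interval of length $h/3$. This gives a
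deterministic $w$, supported in $[h/3,2h/3]$, with
\begin{equation}\label{null}
S(h)z+\int_0^hS(h-s)Bw(s)\,ds=0 .
\end{equation}
By \eqref{analytic},
$\|w\|_\infty\leq Ch^{-1}e^{3\kappa/h}\eps\leq C\eps^{1-\eta}\log(1/\eps)$. So for
small $\eps$,
\begin{equation}\label{small}
\|\Gamma(t)w(t)\|\leq m\quad\text{on }[0,\sigma].
\end{equation}
Finally, let $u$ be optimal for $x\in\cO_r$, with state $y$. By Lemmas
\ref{lem:short} and \ref{lem:dpp},
\begin{equation}\label{F}
V(x)=\E F,\qquad F:=\sigma+V(y(\sigma)),\qquad 0\leq F\leq C .
\end{equation}

\begin{proposition}\label{prop:holder}
For every $r>1$ and $\alpha\in(0,1)$ there is $C$ such that
$|V(x)-V(x')|\leq C\|x-x'\|_{-1}^\alpha$ for $x,x'\in\cO_r$.
\end{proposition}

\begin{proof}
Take $z=x'-x$, $u'=u+\Gamma w$ and $\theta=m\ell$. By \eqref{small} and the
support of $w$, we have $\|u'\|\leq1+m\ell\leq e^\theta$ on $[0,\sigma]$. On the
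event $\{\sigma=h\}$, identity \eqref{null} gives $y(h;x',u')=y(h)$, and then
$V(e^{-\theta(h)}y(h;x',u'))\leq V(y(h))$ by \eqref{mono}. On the complement,
the states are bounded by Lemma \ref{lem:short}. Lemma \ref{lem:girsanov}, with
$k=3m/h$, together with \eqref{bad} and \eqref{F}, yields
\[
V(x')-V(x)\leq C\|Z_\theta-1\|_2+C\|Z_\theta\|_2\,\bP(\sigma<h)^{1/2}
\leq C\eps^{1-2\eta}\log(1/\eps).
\]
Choose $2\eta<1-\alpha$, and then exchange $x$ and $x'$.
\end{proof}

The next estimate is the main step of the paper.

\begin{proposition}\label{prop:semi}
Inequality \eqref{semi} holds for every $r>1$ and $\gamma\in(0,1/5)$.
\end{proposition}

\begin{proof}
Choose $\eta\in(0,1/2)$ and $\alpha\in(0,1)$ such that
$\frac65\alpha(1-2\eta)\geq1+\gamma$. Put $\delta=m^{2/5}$ and
$\lambda=m^{4/5}$.

\underline{Step 1.} \emph{The perturbed controls.} Define adapted running
averages $\bar u$ and $g$ by
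\begin{equation}\label{filter}
\delta\,\dot{\bar u}=u-\bar u,\qquad \delta\,\dot g=\Gamma w-g,\qquad
\bar u(0)=g(0)=0 .
\end{equation}
On $[0,\sigma]$ we have $\|\bar u\|\leq1$, $\|g\|\leq m$,
$\|\dot{\bar u}\|\leq2/\delta$ and $\|\dot g\|\leq2m/\delta$. Moreover $g=0$ on
$[0,h/3]$, and $\|g(h)\|\leq me^{-h/(3\delta)}$ on $\{\sigma=h\}$. Set
\[
u^\pm=(1-\lambda)u+\lambda\bar u\pm g,\qquad
\theta^\pm=\pm\langle\bar u,g\rangle+m^{6/5}\ell .
\]
Using $\|e\|\leq(1+\|e\|^2)/2$ for $e=\bar u\pm g/\lambda$, we find on
$[0,\sigma]$ that
\[
\|u^\pm\|\leq1-\lambda+\lambda\Big\|\bar u\pm\frac g\lambda\Big\|
\leq1\pm\langle\bar u,g\rangle+\frac{\|g\|^2}{2\lambda}
\leq1+\theta^\pm\leq e^{\theta^\pm}.
\]
Since $1/h$ grows only logarithmically, for small $\eps$ we also have
\[
|\theta^\pm|\leq\log2,\qquad |\dot\theta^\pm|\leq5m^{3/5},\qquad
|\dot\theta^++\dot\theta^-|\leq6m^{6/5}/h,
\]
and $|\theta^\pm(h)|\leq2m^{6/5}$ on $\{\sigma=h\}$. Hence \eqref{cancel} gives
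\begin{equation}\label{step1}
\|Z_{\theta^+}+Z_{\theta^-}-2\|_2\leq Cm^{6/5}/h .
\end{equation}

\underline{Step 2.} \emph{The error in the final state.} Let
$y^\pm=y(\cdot;x\pm z,u^\pm)$ and $\phi^\pm=\delta(\lambda\bar u\pm g)$. Then
$\|\phi^\pm\|\leq2m^{6/5}$ on $[0,\sigma]$, and by \eqref{filter},
\[
u^\pm=u\pm\Gamma w-\dot\phi^\pm .
\]
By \eqref{formula} and \eqref{null}, on $\{\sigma=h\}$ we have
$J(y^\pm(h)-y(h))=-\Gamma(h)X^\pm$, where
\[
X^\pm=\int_0^\sigma JS(h-s)B\dot\phi^\pm(s)\Gamma(s)^{-1}ds .
\]
The operator $AJ$ is bounded, and $d\Gamma^{-1}=\Gamma^{-1}(a^2ds-a\,dW)$.
Integration by parts gives
\begin{align*}
X^\pm={}&\Gamma(\sigma)^{-1}JS(h-\sigma)B\phi^\pm(\sigma)
+\int_0^\sigma(A-a^2)JS(h-s)B\phi^\pm\,\Gamma^{-1}ds\\
&+a\int_0^\sigma JS(h-s)B\phi^\pm\,\Gamma^{-1}dW .
\end{align*}
Thus $\E\|X^\pm\|^2\leq Cm^{12/5}$. Put
$Y^\pm=e^{-\theta^\pm(\sigma)}y^\pm(\sigma)$. With the bound on $\theta^\pm(h)$,
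we obtain
\[
\E\big[1_{\{\sigma=h\}}\|Y^\pm-y(\sigma)\|_{-1}^2\big]\leq Cm^{12/5}.
\]
By Lemma \ref{lem:short}, both $Y^\pm$ and $y(\sigma)$ lie in $\cO_{2r'}$.
Proposition \ref{prop:holder} on this set, Jensen's inequality and \eqref{bad}
give
\begin{equation}\label{step2}
\|V(Y^\pm)-V(y(\sigma))\|_2\leq C(m^{6\alpha/5}+\eps^2).
\end{equation}

\underline{Step 3.} Apply \eqref{price} at $x+z$ and at $x-z$, and subtract
\eqref{F} twice. By \eqref{step1} and \eqref{step2},
\begin{align*}
&V(x+z)+V(x-z)-2V(x)\\
&\quad\leq\E\big[(Z_{\theta^+}+Z_{\theta^-}-2)F\big]
+\sum_\pm\E\big[Z_{\theta^\pm}\big(V(Y^\pm)-V(y(\sigma))\big)\big]\\
&\quad\leq C\big(m^{6/5}/h+m^{6\alpha/5}+\eps^2\big)\leq C\eps^{1+\gamma}.
\qedhere
\end{align*}
\end{proof}

\subsection{Lipschitz continuity and the superdifferential}

Fix $\gamma\in(0,1/5)$. For each $r>1$ choose $d=d(r)>0$ such that the closed
balls of radius $d$ centered in $\cO_r$ lie in $\cO_{2r}$.

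\begin{proposition}\label{prop:lip}
If $x_0,x_1$ lie in one such ball and $s\in[0,1]$, then
\begin{equation}\label{fullsemi}
(1-s)V(x_0)+sV(x_1)-V((1-s)x_0+sx_1)\leq Cs(1-s)\|x_1-x_0\|^{1+\gamma}.
\end{equation}
Moreover, with $h_0$ from Lemma \ref{lem:short} for $b=1$,
\begin{equation}\label{smooth}
|V(x')-V(x)|\leq C\,\E\|S(\sigma_{h_0,1})(x'-x)\|\leq C\|x'-x\|_{-1}
\quad\text{for }x,x'\in\cO_r .
\end{equation}
\end{proposition}

\begin{proof}
Let $\varphi_n$ be the piecewise linear interpolant of
$s\mapsto V((1-s)x_0+sx_1)$ at the points $j2^{-n}$. By \eqref{semi} at the new
nodes,
\[
\varphi_n(s)-\varphi_{n+1}(s)\leq
C2^{-n\gamma}\|x_1-x_0\|^{1+\gamma}\operatorname{dist}(s,2^{-n}\mathbb Z).
\]
The distance is at most $2s(1-s)$. Summing over $n\geq0$ and using the
continuity of $V$ gives \eqref{fullsemi}.

Let $x,x'\in\cO_r$ with $s:=\|x'-x\|/d\in(0,1)$. Apply \eqref{fullsemi} to
$x_0=x$ and $x_1=x+(x'-x)/s$. Since $V$ is bounded on $\cO_{2r}$, we get
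$V(x)-V(x')\leq Cs$. The same bound is trivial if $s\geq1$. So $V$ is Lipschitz
for the norm of $H$ on every $\cO_r$.

Now use an optimal control for $x$ from both $x$ and $x'$, up to time
$\sigma=\sigma_{h_0,1}$. The two final states lie in $\cO_{r'}$ and differ by
$\Gamma(\sigma)S(\sigma)(x'-x)$. Lemma \ref{lem:dpp} and symmetry give the first
inequality in \eqref{smooth}. By \eqref{tail},
\begin{equation}\label{moments}
\E\,\sigma^{-n}\leq h_0^{-n}+2\int_0^\infty ns^{n-1}e^{-s/2}ds
=h_0^{-n}+2^{n+1}n!,\qquad n\geq1 .
\end{equation}
The second inequality follows from this and \eqref{analytic}.
\end{proof}

Let $\partial^+V(x)$ be the set of $\xi\in H$ such that
$V(x+z)\leq V(x)+\langle\xi,z\rangle+o(\|z\|)$ as $z\to0$. Let $V'(x;z)$ be the
one-sided derivative of $V$ at $x$ in the direction $z$.

\begin{proposition}\label{prop:super}
Let $x\in\cO_r$. The following hold, with constants depending on $r$.
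\begin{itemize}
\item[$(a)$] The derivative $V'(x;z)$ exists for all $z$. The set
$\partial^+V(x)$ is nonempty and consists of the $\xi$ with
$V'(x;\cdot)\leq\langle\xi,\cdot\rangle$. For such $\xi$ and $\|z\|\leq d$,
\begin{equation}\label{upper}
V(x+z)\leq V(x)+\langle\xi,z\rangle+C\|z\|^{1+\gamma}.
\end{equation}
\item[$(b)$] If $\xi\in\partial^+V(x)$ and $n\geq0$, then
$\xi\in\Dom((A^*)^n)$ and $\|(A^*)^n\xi\|\leq C^{n+1}(n!)^2$.
\item[$(c)$] If $x_k\to x$ and $\xi_k\in\partial^+V(x_k)$, then a subsequence of
$\xi_k$ converges in $\Dom(A^*)$ to an element of $\partial^+V(x)$.
\item[$(d)$] The function $V$ is Fr\'echet differentiable at $x$ if and only if
$\partial^+V(x)$ is a single point. In that case, as $x',x''\to x$ in $H$,
\begin{equation}\label{strict}
V(x'')-V(x')=\langle\nabla V(x),x''-x'\rangle+o(\|x''-x'\|_{-1}).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
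$(a)$ By \eqref{fullsemi}, for $0<s<t$ and $t\|z\|\leq d$,
\[
\frac{V(x+tz)-V(x)}t\leq\frac{V(x+sz)-V(x)}s+Ct^\gamma\|z\|^{1+\gamma}.
\]
The quotients are bounded, so $V'(x;z)$ exists, and
$V(x+z)\leq V(x)+V'(x;z)+C\|z\|^{1+\gamma}$ for $\|z\|\leq d$. The function
$V'(x;\cdot)$ is Lipschitz and positively homogeneous. It is concave, by
\eqref{fullsemi} applied to $x+tz_0$ and $x+tz_1$. The Hahn--Banach theorem
gives a continuous linear majorant, and $(a)$ follows.

$(b)$ By $(a)$ and \eqref{smooth}, applied in the directions $\pm z$, we have
$|\langle\xi,z\rangle|\leq C\,\E\|S(\sigma_{h_0,1})z\|$. Take $z=A^ne$ with
$e\in\Dom(A^n)$. By \eqref{analytic} and \eqref{moments},
$|\langle\xi,A^ne\rangle|\leq C^{n+1}(n!)^2\|e\|$.

$(c)$ By $(b)$ the sequence is bounded in $\Dom((A^*)^2)$, which is compactly
embedded in $\Dom(A^*)$. Inequality \eqref{upper} passes to the limit.

$(d)$ Differentiability clearly implies $\partial^+V(x)=\{\nabla V(x)\}$.
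Conversely, let $\partial^+V(x)=\{p\}$. The function
$s\mapsto V(x'+s(x''-x'))$ is Lipschitz on $[0,1]$. Wherever it is
differentiable, its derivative is $\langle\xi,x''-x'\rangle$ for any $\xi$ in
the superdifferential at that point of the segment. We have
\[
|\langle\xi-p,x''-x'\rangle|\leq\|(\beta+1-A^*)(\xi-p)\|\,\|x''-x'\|_{-1},
\]
and the first factor tends to zero uniformly by $(c)$. Integration in $s$ gives
\eqref{strict} with $\nabla V(x)=p$.
\end{proof}

\subsection{Regularity along rays}

For $x\neq0$ write $f_x(s)=V(sx)$, $s>0$. At a point $x$ of differentiability
put $\cH(x)=1+\langle A^*\nabla V(x),x\rangle-\|B^*\nabla V(x)\|$.

\begin{proposition}\label{prop:ray}
$(a)$ The function $f_x$ is $C^1$ with locally Lipschitz derivative, and
$|f_x''|\leq C(r)$ almost everywhere on $(1/2,2)$ for $x\in\cO_r$. The function
$R(x):=f_x'(1)$ is continuous and nonnegative on $H\setminus\{0\}$, and
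\begin{equation}\label{R}
\langle\xi,x\rangle=R(x)\quad\text{for every }\xi\in\partial^+V(x).
\end{equation}

$(b)$ Let $V$ be Fr\'echet differentiable at $x\neq0$, and let $\eta>0$. Then
$|\frac{a^2}2f_{x'}''(s)+\cH(x)|\leq\eta$ for all $x'$ in a neighborhood of $x$
and almost all $s$ in a fixed neighborhood of $1$.
\end{proposition}

\begin{proof}
For $b\in(0,1]$ and small $t>0$ write $\sigma=\sigma_{t,b}$, and set
\[
L_t(x')=t^{-1}\big[\E\,V(\Gamma(\sigma)x')-V(x')\big].
\]
For $\zeta\in C_c^\infty(\R^+)$, a change of variable gives
\[
\int\zeta(s)L_t(sx')\,ds=\int f_{x'}(s)\,t^{-1}
\E\big[\Gamma(\sigma)^{-1}\zeta(s/\Gamma(\sigma))-\zeta(s)\big]ds .
\]
By It\^o's formula and $\E\,\sigma/t\to1$, the right side converges to
$\frac{a^2}2\int f_{x'}\,(s^2\zeta)''ds$. Thus, in the sense of distributions,
\begin{equation}\label{dist}
L_t(sx')\longrightarrow\frac{a^2}2s^2f_{x'}''(s)\quad\text{as }t\to0 .
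\end{equation}
On the other hand, Lemma \ref{lem:dpp} gives, for every $u\in\cU_1$,
\begin{equation}\label{Lt}
-tL_t(x')\leq\E\big[\sigma+V(y(\sigma;x',u))-V(\Gamma(\sigma)x')\big],
\end{equation}
with equality if $u$ is optimal for $x'$.

$(a)$ The case of equality, Lemma \ref{lem:short} and \eqref{smooth} show that
$|L_t|\leq C$ on $\cO_{2r}$. By \eqref{dist} this bounds $f_x''$ on $(1/2,2)$.
Replacing $x$ by its positive multiples covers all of $\R^+$. For
$\xi\in\partial^+V(x)$ we have $\pm R(x)=V'(x;\pm x)\leq\pm\langle\xi,x\rangle$,
which is \eqref{R}. Continuity of $R$ follows from Proposition
\ref{prop:super}$(c)$, and $R\geq0$ from \eqref{mono}.

$(b)$ Put $p=\nabla V(x)$ and $y=y(\cdot;x',u)$. By \eqref{formula},
$\langle p,y(\sigma)-\Gamma(\sigma)x'\rangle$ equals
\[
\Gamma(\sigma)\int_0^\sigma\big[\langle A^*p,S(s)x'\rangle
+\Gamma(s)^{-1}\langle B^*S(\sigma-s)^*p,u(s)\rangle\big]ds .
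\]
If $b$, $t$ and $\|x'-x\|$ are small, then $\Gamma$ is close to $1$ on
$[0,\sigma]$, and $y(\sigma)$ and $\Gamma(\sigma)x'$ are close to $x$ in $H$,
uniformly in $u$ and in the sample point. Their distance in $\|\cdot\|_{-1}$ is
at most $Ct$, with $C$ independent of $b\leq1$. So by \eqref{strict},
\[
\Big|V(y(\sigma))-V(\Gamma(\sigma)x')-\int_0^\sigma
\big[\langle A^*p,x\rangle+\langle B^*p,u(s)\rangle\big]ds\Big|
\leq\frac{\eta t}4 .
\]
Insert this in \eqref{Lt} twice: first for an optimal control, using
$\langle B^*p,u\rangle\geq-\|B^*p\|$, and then for a constant control with
$\langle B^*p,u\rangle=-\|B^*p\|$. For a fixed small $b$ we obtain
$|L_t(x')+\cH(x)|\leq\eta/2$ for all $x'$ near $x$ and all small $t$. Now
$(b)$ follows from \eqref{dist} and the bound in $(a)$.
\end{proof}

\section{Proof of main results}

We first collect the results of Section 4 and derive an It\^o formula for $V$.
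We then show that all supergradients along an optimal trajectory generate the
same adjoint process, which gives the differentiability. The maximum principle,
the feedback law and the equivalence follow from these two facts.

\subsection{The Bellman equation and an It\^o formula}

\begin{proof}[Proof of Theorem \ref{th:reg}]
The first assertions are Lemma \ref{lem:cont}. Estimates \eqref{lip} and
\eqref{semi} are Propositions \ref{prop:lip} and \ref{prop:semi}. At a point of
differentiability, $\nabla V(x)\in\Dom(A^*)$ by Proposition
\ref{prop:super}$(b)$. Proposition \ref{prop:ray}$(b)$ with $x'=x$ shows that
the locally Lipschitz function $f_x'$ has derivative $-2\cH(x)/a^2$ at $s=1$.
This is \eqref{HJB}.
\end{proof}

For $y_0\neq0$, $u\in\cU_1$ and $n$ so large that $y_0\in\cO_n$, put
\[
\tau_n=n\wedge\inf\{t:\ y(t)\notin\cO_n\ \text{ or }\ |W(t)|\geq n\}.
\]
These stopping times are predictable, $0<\tau_n<\tau$, and $\tau_n\uparrow\tau$.
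On $[0,\tau_n]$ we have $y\in\cO_{n+1}$, and $\Gamma$ and $\Gamma^{-1}$ are
bounded.

\begin{lemma}\label{lem:ito}
For every $u\in\cU_1$, the process
\[
K(t)=t+V(y(t))-V(y_0)-a\int_0^tR(y(s))\,dW(s)
\]
has locally Lipschitz paths on $[0,\tau)$. Almost surely, for almost every
$t<\tau$ such that $V$ is Fr\'echet differentiable at $y(t)$,
\[
\dot K(t)=\|B^*\nabla V(y(t))\|+\langle B^*\nabla V(y(t)),u(t)\rangle .
\]
\end{lemma}

\begin{proof}
Let $t_i=i2^{-k}$ and
$q_i=\Gamma(t_{i+1})/\Gamma(t_i)-1
=a\int_{t_i}^{t_{i+1}}\Gamma(s)\Gamma(t_i)^{-1}dW(s)$. As $k\to\infty$,
\begin{equation}\label{sums}
\sum_{t_{i+1}\leq t}R(y(t_i))q_i\to a\int_0^tR(y)\,dW,\qquad
\sum_{t_{i+1}\leq t}q_i^2\to a^2t,
\end{equation}
uniformly on each $[0,\tau_n]$, in probability. Pass to a subsequence that
converges almost surely for all $n$, and fix a sample point where it converges.
Write
\[
V(y(t_{i+1}))-V(y(t_i))-R(y(t_i))q_i=I_i+I_i',
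\]
where
\begin{align*}
I_i&=V(y(t_{i+1}))-V((1+q_i)y(t_i)),\\
I_i'&=f_{y(t_i)}(1+q_i)-f_{y(t_i)}(1)-f_{y(t_i)}'(1)q_i .
\end{align*}
Put $v=y/\Gamma$. The two arguments in $I_i$ differ by
$\Gamma(t_{i+1})(v(t_{i+1})-v(t_i))$. For $\xi\in\Dom(A^*)$,
\begin{equation}\label{weak}
\frac d{ds}\langle\xi,v\rangle=
\Gamma^{-1}\big[\langle A^*\xi,y\rangle+\langle B^*\xi,u\rangle\big],
\end{equation}
so $v$ is Lipschitz for $\|\cdot\|_{-1}$ on $[0,\tau_n]$. For large $k$,
\eqref{lip} and Proposition \ref{prop:ray}$(a)$ give $|I_i|\leq C2^{-k}$ and
$|I_i'|\leq Cq_i^2$. By \eqref{sums}, $K$ is Lipschitz on $[0,\tau_n]$.

Suppose that $p=\nabla V(y(t))$ exists. For
$[t_i,t_{i+1}]\subset[t,t+\eps]$, relations \eqref{strict} and \eqref{weak} and
Proposition \ref{prop:ray}$(b)$ give
\begin{align*}
I_i&=\int_{t_i}^{t_{i+1}}\big[\langle A^*p,y(t)\rangle
+\langle B^*p,u(s)\rangle\big]ds+o(1)2^{-k},\\
I_i'&=\big(-a^{-2}\cH(y(t))+o(1)\big)q_i^2,
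\end{align*}
where $o(1)\to0$ as $\eps\to0$, uniformly in $i$ and $k$. Summing and using
\eqref{sums}, we get
\[
K(t+\eps)-K(t)=\int_t^{t+\eps}\big[\|B^*p\|+\langle B^*p,u(s)\rangle\big]ds
+o(\eps).
\]
The conclusion follows at the Lebesgue points of $u$.
\end{proof}

\subsection{Differentiability along optimal trajectories}

In this subsection $u$ is optimal for $y_0\neq0$. By Proposition
\ref{prop:super}, the map $\partial^+V$ is upper semicontinuous on
$H\setminus\{0\}$, with nonempty compact values. Castaing's representation
theorem \cite[Chapter III]{CV} gives Borel maps $\pi_j$, $j\geq1$, such that
$\{\pi_j(x)\}_j$ is a dense subset of $\partial^+V(x)$ for every $x\neq0$.

Let $\sigma\leq\tau_n$ be a stopping time, and let $\xi$ be an
$\cF_\sigma$-measurable element of $\partial^+V(y(\sigma))$. It is bounded. Let
$p^\xi$ be the optional projection of the process
$1_{\{t\leq\sigma\}}\Gamma(t)^{-1}\Gamma(\sigma)S(\sigma-t)^*\xi$. Thus, for all
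stopping times $\rho\leq\sigma$,
\begin{equation}\label{adjoint}
\Gamma(\rho)p^\xi(\rho)=
\E\big[\Gamma(\sigma)S(\sigma-\rho)^*\xi\,\big|\,\cF_\rho\big].
\end{equation}

\begin{lemma}\label{lem:adjoint}
Let $\rho\leq\sigma$ be a stopping time. Then:
\begin{itemize}
\item[$(a)$] $p^\xi(\rho)\in\partial^+V(y(\rho))$ almost surely;
\item[$(b)$] $\langle B^*p^\xi,u\rangle=-\|B^*p^\xi\|$ almost everywhere on
$\{t<\sigma\}$;
\item[$(c)$] $R(y(\rho))=\E\big[R(y(\sigma))+
\int_\rho^\sigma\|B^*p^\xi\|\,ds\,\big|\,\cF_\rho\big]$;
\item[$(d)$] up to a null set of $\R^+\times\Omega$, the process $B^*p^\xi$ does
not depend on the choice of $\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Fix $z\in H$. Start at time $\rho$ from $y(\rho)+\eps z$ and use the
control $u$. The state at time $\sigma$ is
$y(\sigma)+\eps\Gamma(\rho)^{-1}\Gamma(\sigma)S(\sigma-\rho)z$. For small
$\eps>0$, Lemma \ref{lem:dpp} and \eqref{upper} give
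\[
V(y(\rho)+\eps z)-V(y(\rho))\leq
\eps\langle p^\xi(\rho),z\rangle+C(\eps\|z\|)^{1+\gamma}.
\]
Let $\eps\to0$ along a sequence, for $z$ in a countable dense set, and apply
Proposition \ref{prop:super}$(a)$.

$(b)$ Let $u'\in\cU_1$ be defined on the same space. Use the control
$u+\eps(u'-u)$ on $[0,\sigma]$. In the same way we obtain
\[
0\leq\E\Big\langle\xi,\Gamma(\sigma)\int_0^\sigma
S(\sigma-s)B(u'-u)\Gamma^{-1}ds\Big\rangle
=\E\int_0^\sigma\langle B^*p^\xi,u'-u\rangle\,ds .
\]
Take $u'=-B^*p^\xi/\|B^*p^\xi\|$, with $u'=0$ where $B^*p^\xi=0$.

$(c)$ Write \eqref{formula} from time $\rho$ to time $\sigma$ and pair it with
$\xi$. This gives
\[
\E\big[\langle\xi,y(\sigma)\rangle\,\big|\,\cF_\rho\big]
=\langle p^\xi(\rho),y(\rho)\rangle
+\E\Big[\int_\rho^\sigma\langle B^*p^\xi,u\rangle\,ds\,\Big|\,\cF_\rho\Big].
\]
Now use $(a)$, $(b)$ and \eqref{R}.

$(d)$ Let $\xi'$ be another choice. The terms with $R$ in $(c)$ do not depend on
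$\xi$. Taking $\rho=t\wedge\sigma$, we see that
\[
\int_0^{t\wedge\sigma}\big(\|B^*p^\xi\|-\|B^*p^{\xi'}\|\big)ds
\]
is a martingale. Its paths are Lipschitz, so it vanishes, and the two norms
agree almost everywhere. By $(b)$ and $\|u\|\leq1$, we have
$B^*p^\xi=-\|B^*p^\xi\|u$, and likewise for $\xi'$. This proves $(d)$.
\end{proof}

\begin{proposition}\label{prop:diff}
Almost surely, $\partial^+V(y(t))$ is a single point for all $t\in(0,\tau)$.
\end{proposition}

\begin{proof}
\underline{Step 1.} \emph{A fixed time $t_0>0$.} Fix $n$ and $j$. Put
$\sigma=t_0\wedge\tau_n$ and $E=\{t_0<\tau_n\}$. Let $\xi=\pi_1(y(\sigma))$. Let
$\xi'=\pi_j(y(\sigma))$ on $E$, and $\xi'=\xi$ outside $E$. Set
$\zeta=\Gamma(\sigma)(\xi'-\xi)$. Since $\zeta=0$ outside $E$, for each $t<t_0$
we have almost surely
\[
\Gamma(t)\big(p^{\xi'}(t)-p^\xi(t)\big)=S(t_0-t)^*\,\E[\zeta\,|\,\cF_t].
\]
By Lemma \ref{lem:adjoint}$(d)$, the operator $B^*$ annihilates this expression
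for almost every $t<t_0$. Fix $s\in(0,t_0)$ with $t_0-s\leq1$, and put
$\zeta_s=\E[\zeta\,|\,\cF_s]$. Conditioning on $\cF_s$ and using continuity in
$t$, we find that almost surely
\[
B^*S(t_0-t)^*\zeta_s=0\quad\text{for all }t\in(s,t_0).
\]
Pairing the identity in (H2) with $\zeta_s$ gives $S(t_0-s)^*\zeta_s=0$, and
hence $\zeta_s=0$. The variable $\zeta$ is a function of the continuous paths of
$y$ and $W$ on $[0,t_0]$. It is therefore measurable for
$\bigvee_{s<t_0}\cF_s$, and martingale convergence gives $\zeta=0$. As $n$ and
$j$ are arbitrary, $\partial^+V(y(t_0))$ is a single point almost surely on
$\{t_0<\tau\}$.

\underline{Step 2.} \emph{All times.} Suppose that the proposition is false.
Then, for some $n$ and $j$, the predictable set
\[
\{(t,\omega):\ 0<t\leq\tau_n,\ \pi_j(y(t))\neq\pi_1(y(t))\}
\]
has a projection on $\Omega$ of positive probability. By the predictable section
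theorem \cite[Chapter IV]{DM}, it contains the graph of a predictable time that
is finite with positive probability. Let $\sigma$ be the minimum of that time
and $\tau_n$. Put $\xi=\pi_1(y(\sigma))$ and $\xi'=\pi_j(y(\sigma))$, so that
$\bP(\xi\neq\xi')>0$.

The time $\sigma$ is positive and predictable, so there are stopping times
$\rho_k<\sigma$ with $\rho_k\uparrow\sigma$. Let $\rho_k'$ be the minimum of
$\sigma$ and the first point strictly after $\rho_k$ of a dyadic grid. We take
this grid so fine that $\bP(\rho_k'=\sigma)\leq1/k$. On $\{\rho_k'<\sigma\}$ the
time $\rho_k'$ is a positive dyadic number. By Step 1 and Lemma
\ref{lem:adjoint}$(a)$, we have $p^\xi(\rho_k')=p^{\xi'}(\rho_k')$ there.

Since $y(\sigma)=\lim_ky(\rho_k)$, the variable $\xi$ is measurable for
$\bigvee_k\cF_{\rho_k}$. As $\cF_{\rho_k}\subset\cF_{\rho_k'}$, it follows that
$\E[\xi\,|\,\cF_{\rho_k'}]\to\xi$ in $L^2(\Omega;H)$. By \eqref{adjoint} and
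dominated convergence, $p^\xi(\rho_k')\to\xi$ in $L^2(\Omega;H)$. Likewise
$p^{\xi'}(\rho_k')\to\xi'$. Hence $\xi=\xi'$ almost surely, a contradiction.
\end{proof}

\subsection{The maximum principle and the optimal feedback}

\begin{proof}[Proof of Theorem \ref{th:pmp}]
Existence was proved in Lemma \ref{lem:dpp}. Let $u$ be optimal. Propositions
\ref{prop:diff} and \ref{prop:super} give the differentiability and the
continuity in $(a)$. Take $\sigma=\tau_n$ and $\xi=p(\tau_n)$. By Lemma
\ref{lem:adjoint}$(a)$, we have $p^\xi(\rho)=p(\rho)$ for all stopping times
$0<\rho\leq\tau_n$. So $(c)$ is Lemma \ref{lem:adjoint}$(b)$. Next, insert
\[
S(\tau_n-\rho)^*\xi=\xi+\int_\rho^{\tau_n}A^*S(\tau_n-s)^*\xi\,ds
\]
into \eqref{adjoint}, and use \eqref{adjoint} again at time $s\wedge\tau_n$. We
obtain
\[
\Gamma(\rho)p(\rho)=\E\Big[\Gamma(\tau_n)p(\tau_n)
+\int_\rho^{\tau_n}\Gamma A^*p\,ds\,\Big|\,\cF_\rho\Big],
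\]
which is $(b)$. By $(c)$ and Lemma \ref{lem:ito}, $K=0$ on $[0,\tau)$. Letting
$t\uparrow\tau$, and using $V(0)=0$ and \eqref{R}, we get $(d)$.

We now prove that
\begin{equation}\label{positive}
R(x)>0\quad\text{for every }x\neq0,
\end{equation}
which completes $(a)$. Suppose that $R(x)=0$, and take an optimal control for
$x$. Lemma \ref{lem:adjoint}$(c)$, with $\rho=0$ and $\sigma=t\wedge\tau_n$,
gives $\E R(y(t\wedge\tau_n))\leq0$. Since $R$ is continuous and nonnegative,
$R(y)=0$ on $[0,\tau)$. By $(d)$, $\tau=V(x)$ almost surely. This contradicts
Lemma \ref{lem:bounds}$(b)$.

For the converse, the assumptions and Lemma \ref{lem:ito} give $K=0$ on
$[0,\tau)$. Hence $\E\,\tau_n\leq\E[\tau_n+V(y(\tau_n))]=V(y_0)$. By monotone
convergence $\E\,\tau\leq V(y_0)$, so $u$ is optimal.

Finally, consider \eqref{heat}. Let $x\neq0$ and $\xi\in\partial^+V(x)$, and
suppose that $\chi_G\xi=0$. By Proposition \ref{prop:super}$(b)$, the series
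\[
\Phi(s,\cdot)=\sum_{n\geq0}\frac{s^{2n}}{(2n)!}(-\Delta)^n\xi
\]
converges in $L^2(D)$ for $|s|<s_0$, with some $s_0>0$. Its sum is harmonic in
the connected set $(-s_0,s_0)\times D$ and vanishes on $(-s_0,s_0)\times G$.
Therefore $\xi=\Phi(0,\cdot)=0$, which contradicts \eqref{R} and
\eqref{positive}. So \eqref{min} is equivalent to \eqref{feedback}, whose right
side is continuous on $(0,\tau)$ by $(a)$.
\end{proof}

\subsection{The equivalence of minimal time and minimal norm}

\begin{proof}[Proof of Theorem \ref{th:equiv}]
We have $T(N,y_0)=f_{y_0}(1/N)$. By Proposition \ref{prop:ray}$(a)$ and
\eqref{positive}, the derivative $f_{y_0}'(s)=R(sy_0)/s$ is locally Lipschitz
and positive. By Lemma \ref{lem:bounds}, $f_{y_0}(s)$ tends to $0$ as $s\to0$
and to $\infty$ as $s\to\infty$. This proves the first assertion.

Since the infimum in \eqref{TP} is attained, a bound $N$ is allowed in
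\eqref{NP} exactly when $T(N,y_0)\leq T$. Hence $N(\cdot,y_0)$ is the inverse of
$T(\cdot,y_0)$. If $T=T(N,y_0)$, then optimality in either problem means that
$u\in\cU_N$ and $\E\,\tau(y_0,u)\leq T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACS} P.~Albano, P.~Cannarsa, and C.~Sinestrari.
Regularity results for the minimum time function of a class of semilinear
evolution equations of parabolic type.
\emph{SIAM J. Control Optim.}, 38:916--946, 2000.

\bibitem{BGG} R.~Bellman, I.~Glicksberg, and O.~Gross.
On the ``bang-bang'' control problem.
\emph{Quart. Appl. Math.}, 14:11--18, 1956.

\bibitem{Bismut} J.-M. Bismut.
Martingales, the Malliavin calculus and hypoellipticity under general
H\"ormander's conditions.
\emph{Z. Wahrsch. Verw. Gebiete}, 56:469--505, 1981.

\bibitem{CCGP} A.~Calvia, G.~Cappa, F.~Gozzi, and E.~Priola.
HJB equations and stochastic control on half-spaces of Hilbert spaces.
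arXiv:2209.14411, 2022.

\bibitem{CFS} P.~Cannarsa, H.~Frankowska, and C.~Sinestrari.
Optimality conditions and synthesis for the minimum time problem.
\emph{Set-Valued Anal.}, 8:127--148, 2000.

\bibitem{CS95} P.~Cannarsa and C.~Sinestrari.
Convexity properties of the minimum time function.
\emph{Calc. Var. Partial Differential Equations}, 3:273--298, 1995.

\bibitem{CS04} P.~Cannarsa and C.~Sinestrari.
\emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}.
Birkh\"auser, 2004.

\bibitem{Carja} O.~C\^arj\u a.
The minimal time function in infinite dimensions.
\emph{SIAM J. Control Optim.}, 31:1103--1114, 1993.

\bibitem{CV} C.~Castaing and M.~Valadier.
\emph{Convex Analysis and Measurable Multifunctions}.
Lecture Notes in Mathematics 580, Springer, 1977.

\bibitem{CNN} G.~Colombo, K.~T. Nguyen, and L.~V. Nguyen.
Non-Lipschitz points and the SBV regularity of the minimum time function.
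\emph{Calc. Var. Partial Differential Equations}, 51:439--463, 2014.

\bibitem{DM} C.~Dellacherie and P.-A. Meyer.
\emph{Probabilities and Potential}. North-Holland, 1978.

\bibitem{ENJ} N.~El Karoui, D.~H. Nguyen, and M.~Jeanblanc-Picqu\'e.
Compactification methods in the control of degenerate diffusions: existence of
an optimal control. \emph{Stochastics}, 20:169--219, 1987.

\bibitem{Fat} H.~O. Fattorini.
\emph{Infinite Dimensional Linear Control Systems: The Time Optimal and Norm
Optimal Problems}. Elsevier, 2005.

\bibitem{FCZ} E.~Fern\'andez-Cara and E.~Zuazua.
Null and approximate controllability for weakly blowing up semilinear heat
equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire},
17:583--616, 2000.

\bibitem{GL} F.~Gozzi and P.~Loreti.
Regularity of the minimum time function and minimum energy problems: the linear
case. \emph{SIAM J. Control Optim.}, 37:1195--1221, 1999.

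\bibitem{GW} A.~Guillin and F.-Y. Wang.
Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and
Harnack inequality. \emph{J. Differential Equations}, 253:20--40, 2012.

\bibitem{HL} F.~Huang and Z.~Liu.
A counterexample to single-control null controllability of stochastic heat
equations. arXiv:2611.34337, 2026.

\bibitem{Krylov} N.~V. Krylov.
\emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{LYZ} Y.~Liu, D.~Yang, and J.~Zhong.
Norm and time optimal control problems of stochastic heat equations.
arXiv:2308.08202, 2023.

\bibitem{Lu} Q.~L\"u.
Some results on the controllability of forward stochastic heat equations with
control on the drift. \emph{J. Funct. Anal.}, 260:832--851, 2011.

\bibitem{Seidman} T.~I. Seidman.
How violent are fast controls?
\emph{Math. Control Signals Systems}, 1:89--95, 1988.

\bibitem{Wang08} G.~Wang.
$L^\infty$-null controllability for the heat equation and its consequences for
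the time optimal control problem.
\emph{SIAM J. Control Optim.}, 47:1701--1720, 2008.

\bibitem{WWXZ} G.~Wang, L.~Wang, Y.~Xu, and Y.~Zhang.
\emph{Time Optimal Control of Evolution Equations}. Birkh\"auser, 2018.

\bibitem{WZ} G.~Wang and E.~Zuazua.
On the equivalence of minimal time and minimal norm controls for internally
controlled heat equations. \emph{SIAM J. Control Optim.}, 50:2938--2958, 2012.

\bibitem{YWang} Y.~Wang.
Equivalence between time and norm optimal control problems of stochastic
differential equations. arXiv:2606.08219, 2026.

\bibitem{YZ} D.~Yang and J.~Zhong.
Observability inequality of backward stochastic heat equations for measurable
sets and its applications. \emph{SIAM J. Control Optim.}, 54:1157--1175, 2016.

\bibitem{YongZhou} J.~Yong and X.~Y. Zhou.
\emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}.
Springer, 1999.

\end{thebibliography}

\end{document}
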